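# Exact Error Exponents for Online Multiclass Boosting with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many mistakes an online multiclass booster must make under bandit feedback. Fix $k\ge 3$ labels and an edge $\gamma$, and consider $N$ weak learners with excess loss $S$ over $T$ rounds. Up to factors polynomial in $N$, the optimal number of mistakes is
$$\alpha^N T+S^{\frac{\theta}{1+\theta}}(\beta^N T)^{\frac{1}{1+\theta}}+S,$$
where $\alpha<\beta\le e^{-\gamma^2/2}$ and $\theta\in(0,1)$ are explicit functions of $k$ and $\gamma$. The upper bound removes the $\sqrt T$ exploration cost from the theorem of Zhang, Jung and Tewari, and it assumes only the full information weak learning condition. The lower bound covers boosters that set their cost vectors sequentially. It shows that the middle term, which is absent under full information, is unavoidable. We obtain the optimal number of learners with its leading constant, and the full trade-off between learners and examples. For small edges, a bandit booster needs $2(k-1)/k$ times as many learners as a full information booster to reach error $\epsilon$ from $\epsilon^{-1+o(1)}$ examples.

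## 1. INTRODUCTION

We consider online classification with $k$ labels in which the learner is told only whether its guess was right (Kakade et al., 2008). Our goal is to combine $N$ online weak learners, each with an edge $\gamma$ over random guessing, into an accurate predictor. With full information, this problem was studied by Chen et al. (2012) and Beygelzimer et al. (2015) for two labels, and by Jung et al. (2017) and Foster et al. (2018) for more. For fixed $k$ and $\gamma$, error $\epsilon$ is then attainable with $O(\log(1/\epsilon))$ learners and about $1/\epsilon$ examples.

Chen et al. (2014) gave a bandit booster for binary weak learners. Zhang et al. (2019) gave one for multiclass weak learners, BanditBBM, and their work is the closest to ours. With exploration rate $\rho$, their main theorem bounds the number of mistakes by
$$(k-1)e^{-\gamma^2N/2}\,T+2\rho T+\tilde O\big(k^{7/2}\sqrt N/\rho\big).\tag{1}$$
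The last two terms are at best of order $\sqrt T$, so this bound requires about $1/\epsilon^2$ examples. Later results concern other models. Beygelzimer et al. (2019) obtain finite mistake bounds for separable linear classification. Brukhim and Hazan (2021) boost regression learners under bandit feedback. Noarov and Roth (2026) boost a single real-valued binary learner under a stronger oracle assumption.

The difficulty appears when the votes favor a wrong label. Suppose that label 1 leads, the booster predicts it, and the guess fails. The booster can penalize votes for label 1. It cannot reward votes for the true label unless it explores, and exploring is expensive because the leader is usually right. So there are two kinds of training. One separates a label from all the others and is cheap. The other separates each pair of labels, which gives a better error exponent but requires exploration.

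We find the optimal mixture of the two. Our algorithm, ConfirmBoost, reads the votes in order. It compares labels pairwise until one is well ahead, and then tests that label against the rest. A threshold $W$ controls the switch. A constant threshold keeps the first term of (1) and replaces the other two by a quantity independent of $T$. Larger thresholds lower the asymptotic error at the price of more examples, and we prove a lower bound matching the entire trade-off. It shows that a bandit booster with the smallest possible number of learners needs polynomially more examples than a full information booster.

Several ingredients come from earlier work. The potential method is due to Freund (1995) and Mukherjee and Schapire (2013), and its online form to Beygelzimer et al. (2015) and Jung et al. (2017). Beygelzimer et al. (2015) also train learners on randomly selected rounds and prove lower bounds with noisy copies of the label. That a failed guess can train a one-versus-rest classifier is used by Chen et al. (2014) and Beygelzimer et al. (2019). Sequential tests and branching programs on weak votes appear in Šochman and Matas (2005) and Long and Servedio (2005). Alternating a selection phase with a confirmation phase is the idea of the feedback code of Yamamoto and Itoh (1979).

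## 2. PRELIMINARIES

We write $[k]=\{1,\dots,k\}$, $\mathbb I(\cdot)$ for an indicator, and $e_j$ for a standard basis vector. We assume $k\ge3$, since bandit feedback reveals the label when $k=2$. For $\gamma\in(0,1)$, put
$$q=\frac{1-\gamma}{k},\qquad p=q+\gamma,\qquad r=\frac pq,\qquad \kappa=\frac{1-q}{1-p}.$$
Let $u^y$ be the distribution with mass $p$ on $y$ and mass $q$ on each other label. Unspecified constants depend only on $k$ and $\gamma$.

### 2.1 Problem Setting

In round $t$, an adaptive adversary picks an example $(x_t,y_t)$. Each weak learner $WL^i$ sees $x_t$ and casts a vote $h^i_t\in[k]$. The booster sees $x_t$ and the votes, predicts $\tilde y_t$, and observes $\mathbb I(\tilde y_t\ne y_t)$. It then sends each learner a cost vector $\hat c^i_t\in\mathbb R^k$, into which we absorb the sample weight. As in Zhang et al. (2019), this vector is the learner's only feedback.

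The booster may toss a private coin $\omega_t$ at the start of the round, and may randomize further afterwards. The adversary knows the booster's rule and everything that happened in earlier rounds.

### 2.2 Weak Learning Condition

Fix the past, $x_t$ and $\omega_t$. Let $c^i(y,h)$ be the mean of $\hat c^i_t$ when the label is $y$ and the votes are $h=(h^1,\dots,h^N)$.

**Definition 2.1 (Admissible Booster).** A booster is *$b$-admissible* if the following always hold, for all $i$, $y$ and $h$.

1. After its $y$th entry is subtracted from every entry, $c^i(y,h)$ is nonnegative and has $\ell_1$ norm at most 1.
2. The vector $c^i(y,h)$ depends on $h$ only through $h^1,\dots,h^{i-1}$.
3. Almost surely, $\|\hat c^i_t-c^i(y,h)\|_\infty\le b$.

Items 1 and 3 are the restrictions of Zhang et al. (2019), applied to the weighted vector that the learner receives. Item 2 is the protocol of Jung et al. (2017), in which a learner's cost matrix is fixed before it votes. Some such rule is needed, or the booster could charge a learner only when it errs. BanditBBM is admissible after scaling.

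**Definition 2.2 (Weak Learning Condition).** Write $c^i_t=c^i(y_t,h_t)$. The learner $WL^i$ and the adversary satisfy BanditWLC$(\gamma,\delta,S)$ at level $b$ if, for every $b$-admissible booster and every $T$, with probability at least $1-\delta$,
$$\sum_{t=1}^T c^i_{t,h^i_t}\le\sum_{t=1}^T c^i_t\cdot u^{y_t}+S.\tag{2}$$

The case $b=0$ is the full information condition OnlineWLC$(\gamma,\delta,S)$. It is the weakest of these conditions, and it is all that our algorithm needs. No independence between learners is assumed.

### 2.3 Two Error Exponents

For $x\in[0,1]$, define
$$A(x)=p^xq^{1-x}+p^{1-x}q^x+1-p-q,\qquad B(x)=p^xq^{1-x}+(1-p)^x(1-q)^{1-x}.$$
Both functions are strictly log-convex and equal 1 at the endpoints, and $A(x)=A(1-x)$. Let $\sigma\in(0,1)$ minimize $B$, and set
$$\alpha=A(\tfrac12)=1-(\sqrt p-\sqrt q)^2,\qquad \beta=B(\sigma).$$
The exponent $E_{\rm pair}=\ln(1/\alpha)$ is the Chernoff information (Chernoff, 1952) between $u^1$ and $u^2$. The exponent $E_{\rm rest}=\ln(1/\beta)$ is the same quantity when we record only whether a vote equals 1. The following lemma, proved in Appendix A.1, introduces a third constant $\theta$.

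**Lemma 2.3.** We have $\alpha<\beta\le e^{-\gamma^2/2}$. There is a unique $s\in(\frac12,1)$ with $A(s)=\beta$. It satisfies $s>\sigma$, and
$$\theta:=2s-1>1-E_{\rm rest}/E_{\rm pair}.$$
As $\gamma\to0$ with $k$ fixed,
$$E_{\rm pair}\sim\frac{k\gamma^2}{4},\qquad E_{\rm rest}\sim\frac{k^2\gamma^2}{8(k-1)},\qquad \theta\to\sqrt{\frac{k-2}{2k-2}}.$$

## 3. ALGORITHM AND BOUNDS

We describe the algorithm, state its mistake bound, and then show that the bound is tight. Both results are expressed through
$$M(N,T,S)=\alpha^NT+S^{\frac{\theta}{1+\theta}}(\beta^NT)^{\frac1{1+\theta}}+S.$$
We write $\Lambda=\ln(3N/\delta)$.

### 3.1 Algorithm Template

In each round, the booster passes the votes through an automaton with states $\zeta^0,\dots,\zeta^N$. The automaton restarts in every round. Step $i$ is a *race*, *confirmation* or *acceptance* step, according to the type of $\zeta^{i-1}$.

This state determines a cost matrix $C^i$, whose entry $C^i[h,y]$ is the cost of vote $h$ under label $y$. It also determines a vector $\rho^i\in\mathbb R_+^k$ with sum at most $1/N$. The entry $\rho^i_j$ is the probability reserved for predicting $j$ in order to train $WL^i$. Put $\bar\rho^i=\max_j\rho^i_j$. The scale $R$ is specified below.

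**Algorithm 1.** For $t=1,\dots,T$:

1. Draw $\omega_t$ uniformly from $[0,1)$. Receive $x_t$ and the votes.
2. For $i=1,\dots,N$, compute $\rho^i$ from $\zeta^{i-1}$, and compute $\zeta^i$ from $\zeta^{i-1}$ and $h^i_t$.
3. Starting at 0, lay out consecutive intervals $I^i_j$ of lengths $\rho^i_j$, in increasing order of $i$.
4. If $\omega_t\in I^i_j$, predict $\tilde y_t=j$. If $\omega_t$ is in no interval, predict the output of $\zeta^N$. Receive the feedback.
5. If $\omega_t\in I^i_j$, and either the prediction was correct or step $i$ is a confirmation step, send $WL^i$ the vector with entries
$$c^i_{t,h}=\frac{C^i[h,y_t]-\min_{h'}C^i[h',y_t]}{R\,\bar\rho^i}.\tag{3}$$
All other cost vectors are zero.

In a race step, all entries of $\rho^i$ will be equal. In a confirmation step, $\rho^i$ will be supported on one label $l$, and the columns $C^i[\cdot,y]$ with $y\ne l$ will coincide. Hence (3) can always be computed from the bandit feedback. In either kind of step, given the label and the votes, $WL^i$ is sent (3) with probability exactly $\bar\rho^i$.

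### 3.2 An Optimal Algorithm

#### 3.2.1 ConfirmBoost Details

The inputs are $\gamma$ and a threshold $W\ge1$, which we round up to an integer power of $r$. Let $G$ and $H$ be the smallest integer powers of $r$ with
$$G^{s-\sigma}\ge3k\kappa,\qquad H\ge(4kN)^2.$$
Set
$$\lambda=(1+\tfrac1N)\beta,\qquad a_m=\lambda^mG^sW^{1-s},\qquad R=36k^4N^2rGW.$$
At step $i$, we write $m=N-i$ for the number of later votes.

**States.** The states are $\mathrm{Race}(X)$, $\mathrm{Confirm}(l,L)$ and $\mathrm{Accept}(l)$. The matrix $X$ holds pairwise likelihood ratios. Its entries are powers of $r$ and satisfy $X[j,l]X[l,j]=1$. The number $L$ is a likelihood ratio of $l$ against the rest. The initial state is the race state whose entries all equal 1. For a vote $h$, put
$$X_h[j,l]=X[j,l]\,r^{\mathbb I(h=j)-\mathbb I(h=l)},\qquad L_h=\begin{cases}rL&h=l,\\ L/\kappa&h\ne l.\end{cases}$$

**Transitions.** On reading $h$, the automaton moves as follows.

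- From $\mathrm{Race}(X)$, clip the entries of $X_h$ to $[1/(GHW),\,GHW]$ and call the result $X'$. If some $l$ has $X'[l,j]\ge GW$ for all $j\ne l$, move to $\mathrm{Confirm}(l,1)$. Otherwise move to $\mathrm{Race}(X')$.
- From $\mathrm{Confirm}(l,L)$, move to $\mathrm{Confirm}(l,L_h)$ if $L_h\ge1/G$. Otherwise move to $\mathrm{Race}(X')$, where $X'[l,j]=W$ and $X'[j,l]=1/W$ for $j\ne l$, and all other entries are 1.
- The state $\mathrm{Accept}(l)$ is absorbing.

If the new state is $\mathrm{Confirm}(l,L)$ with $a_mL^\sigma\ge1$, it is replaced at once by $\mathrm{Accept}(l)$. Since $a_0G^{-\sigma}\ge1$, the final state is never a confirmation state.

The output of $\mathrm{Accept}(l)$ is $l$. The output of $\mathrm{Race}(X)$ is the label $l$ with $X[l,j]>1$ for all $j\ne l$, or label 1 if there is no such label.

**Potentials.** For $x>0$, define
$$\psi_m(x)=\min\{\alpha^mx^{1/2},\ \beta^mx^s,\ \beta^mx^{1-s}\},$$
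$$\chi(x)=\min\{G^\theta x^s,\ G^\theta x^{1-s},\ W^{-\theta}(x^s+x^{1-s})\},$$
and $F_m=\psi_m+\lambda^m\chi$. The term $\psi_m$ pays for losing the race. The term $\lambda^m\chi$ pays for exploration and confirmation. The potential under label $y$ is
$$\phi^y_m(\mathrm{Race}(X))=\sum_{j\ne y}F_m(X[j,y]),\qquad \phi^y_m(\mathrm{Accept}(l))=\mathbb I(y\ne l),$$
$$\phi^y_m(\mathrm{Confirm}(l,L))=\begin{cases}a_mL^\sigma&y\ne l,\\ a_mL^{\sigma-1}/(GW)&y=l.\end{cases}$$

**Costs and exploration.** These are given by the following table.

| State $\zeta^{i-1}$ | $C^i[h,y]$ | $\rho^i_j$ |
|---|---|---|
| $\mathrm{Race}(X)$ | $\sum_{j\ne y}\big(F_m+\frac{\lambda^m}{N}\chi\big)(X_h[j,y])$ | $a_m/(3kNGW)$ |
| $\mathrm{Confirm}(l,L)$ | $(1+\frac1N)\,\phi^y_m(\mathrm{Confirm}(l,L_h))$ | $\mathbb I(j=l)\,a_m(L/\kappa)^\sigma/N$ |
| $\mathrm{Accept}(l)$ | $\mathbb I(y\ne l)$ | $0$ |

Unlike the potentials of BanditBBM, these have closed forms. A round takes $O(k^2N)$ arithmetic operations and gives a nonzero cost to at most one learner.

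#### 3.2.2 Mistake Bound of ConfirmBoost

The proof of the following theorem appears in Appendix A.2.

**Theorem 3.1 (Mistake Bound of ConfirmBoost).** ConfirmBoost is $0$-admissible. Suppose that its learners satisfy OnlineWLC$(\gamma,\delta,S)$. For all $N,T\ge1$, $W\ge1$ and $\eta\in(0,1]$, with probability at least $1-(N+1)\delta$,
$$\sum_{t=1}^T\mathbb I(\tilde y_t\ne y_t)\le e^{2\eta}\left[(k-1)\Big(\alpha^N+\frac{6\beta^N}{W^\theta}\Big)T+KN^3W\Big(S+\frac{3N\Lambda}{\eta}\Big)\right],$$
where $K=36k^4r^3(3k\kappa)^{1/(s-\sigma)}$.

To compare with (1), choose constants $W$ and $\eta$ such that $e^{2\eta}(\alpha/\beta+6W^{-\theta})\le1$. The bound becomes
$$(k-1)\beta^NT+O\big(N^3(S+N\Lambda)\big).\tag{4}$$
By Lemma 2.3, its first term is at most the first term of (1). Its second term does not depend on $T$.

Alternatively, put $S'=S+N\Lambda$ and take $W=\max\{1,(\beta^NT/S')^{1/(1+\theta)}\}$ and $\eta=1$. The number of mistakes is then
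$$O\big(N^3\,M(N,T,S')\big).\tag{5}$$

We have not optimized the factor $KN^3$. It is larger than the corresponding factor in (1), so (4) is the better bound only for sufficiently large $T$. The proof uses only $A(s)\le\beta$, $B(\sigma)\le\beta\le1$, $s\ge\frac12$ and $0<\sigma<s<1$. When $k$ is large, one can therefore replace $(\sigma,s,\beta)$ by $(\frac14,\frac34,B(\frac14))$. This makes $K$ polynomial in $k$ and $1/(1-\gamma)$. By log-convexity of $B$, it loses at most a factor 4 in $E_{\rm rest}$.

### 3.3 A Matching Lower Bound

Every term of $M$ is necessary, even for boosters that send noisy cost estimates. The proof appears in Appendix A.3.

**Theorem 3.2 (Lower Bound).** There is a constant $c=c(k,\gamma)>0$ with the following property. Let $N\ge2$, $\delta\in(0,1)$, $b\ge0$ and $T\ge S\ge4N\Lambda$. For every $b$-admissible booster, there are an adversary and $N$ learners satisfying BanditWLC$(\gamma,\delta,S)$ at level $b$ such that, with probability at least $1/2$,
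$$\sum_{t=1}^T\mathbb I(\tilde y_t\ne y_t)\ge cN^{-5/2}\,M\Big(N,T,\frac{S}{1+b}\Big).$$

For fixed $b$, this matches (5) within a factor $O(N^{11/2})$. By (4), $O(\log T)$ learners already make the linear term constant, and in that range the gap is polylogarithmic in $T$.

The construction explains the exponent $\theta$. The true label is 2. The first votes happen to give label 1 a likelihood ratio of $W$. The booster can rarely afford to explore after such votes, so the middle learners keep only the one-versus-rest part of their edge. The last votes bring the ratio back to about 1. The rise contributes $W^{-s}$ to the probability of this path and the fall contributes $W^{1-s}$, for a total of about $\beta^NW^{-\theta}$.

### 3.4 The Cost of Bandit Feedback

The two theorems determine the sample complexity for each number of learners.

**Corollary 3.3.** Fix $k$, $\gamma$, $b$ and $\nu>0$, and let $\epsilon\to0$. Take $N=\lceil\nu\ln(1/\epsilon)\rceil$, $\delta=1/(4N)$ and $4N\Lambda\le S\le\epsilon^{-o(1)}$. Let $T^*$ be the least $T\ge S$ for which some $b$-admissible booster guarantees at most $\epsilon T$ mistakes with probability greater than $1/2$ under BanditWLC$(\gamma,\delta,S)$.

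If $\nu<1/E_{\rm pair}$, no such $T$ exists for small $\epsilon$. If $\nu>1/E_{\rm pair}$, then
$$\frac{\ln T^*}{\ln(1/\epsilon)}\longrightarrow1+\frac{\max\{0,\,1-\nu E_{\rm rest}\}}{\theta}.$$

*Proof.* We have $\alpha^N=\Theta(\epsilon^{\nu E_{\rm pair}})$ and $\beta^N=\Theta(\epsilon^{\nu E_{\rm rest}})$. By Theorem 3.2, each term of $M(N,T^*,S)$ is at most $\epsilon^{1-o(1)}T^*$. The first term rules out $\nu<1/E_{\rm pair}$. The other two give
$$T^*\ge\epsilon^{-1+o(1)}\max\{1,(\beta^N/\epsilon)^{1/\theta}\}.$$
For $\nu>1/E_{\rm pair}$, Theorem 3.1 attains this value with $\eta=1$ and $W$ a large constant multiple of the maximum. ∎

With full information, Theorem 2 of Jung et al. (2017) bounds the mistakes by $\pi_NT+kNS$. Here $\pi_N$ is the probability that $y$ fails to win a strict plurality of $N$ independent votes from $u^y$. Chernoff's bound gives $\pi_N\le(k-1)\alpha^N$. The exponent of $1/\epsilon$ in the sample complexity is therefore as follows.

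| $N=\nu\ln(1/\epsilon)$ | Full information | Bandit, optimal | Bandit, from (1) |
|---|---|---|---|
| $1/E_{\rm pair}<\nu<1/E_{\rm rest}$ | $1$ | $1+(1-\nu E_{\rm rest})/\theta$ | no guarantee |
| $\nu\ge1/E_{\rm rest}$ | $1$ | $1$ | $2$, if $\nu>2/\gamma^2$ |

By Lemma 2.3, the optimal bandit exponent is always below 2. To match the full information exponent, a bandit booster needs $E_{\rm pair}/E_{\rm rest}$ times as many learners. This ratio exceeds 1 and tends to $2(k-1)/k$ as $\gamma\to0$.

If instead $\nu$ decreases to $1/E_{\rm pair}$, the bandit exponent for small edges tends to $1+\sqrt{(k-2)/(2k-2)}$. With three labels, this means $\epsilon^{-3/2}$ examples, against $\epsilon^{-1}$ under full information.

## Appendix A. DETAILED PROOFS

Both theorems use a standard concentration bound. Let $Z_1,\dots,Z_T\in[0,1]$ be an adapted sequence with conditional means $\mu_t$, and let $\eta,x>0$. Each of the inequalities
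$$\eta\sum_tZ_t\le(e^\eta-1)\sum_t\mu_t+x,\qquad(1-e^{-\eta})\sum_t\mu_t\le\eta\sum_tZ_t+x\tag{6}$$
holds with probability at least $1-e^{-x}$. Indeed, convexity shows that $\exp\big(\pm\eta\sum Z_t-(e^{\pm\eta}-1)\sum\mu_t\big)$ is a supermartingale, and Markov's inequality applies.

### A.1 Proof of Lemma 2.3

Since $k\ge3$, the number $d=1-p-q$ is positive. The vectors $(q,d)$ and $(p,d)$ are not proportional. For $0<x<1$, Hölder's inequality therefore gives
$$q^xp^{1-x}+d<(q+d)^x(p+d)^{1-x}=(1-p)^x(1-q)^{1-x}.$$
Thus $A(x)<B(x)$, and so $\alpha\le A(\sigma)<\beta<1$. As $A$ increases strictly from $\alpha$ to 1 on $[\frac12,1]$, the number $s$ exists, is unique, and exceeds $\sigma$.

Write $p=\sin^2\varphi$ and $q=\sin^2\varphi'$ with acute angles. Then $B(\frac12)=\cos(\varphi-\varphi')$ and $\gamma=\sin(\varphi-\varphi')\sin(\varphi+\varphi')$. Hence $\beta\le B(\frac12)\le\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}$.

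Since $s=(1-\theta)\cdot\frac12+\theta\cdot1$, strict convexity of $\ln A$ gives $E_{\rm rest}>(1-\theta)E_{\rm pair}$.

Finally, Taylor expansion gives, uniformly in $x\in[0,1]$,
$$-\ln A(x)=k\gamma^2x(1-x)+O_k(\gamma^3),\qquad-\ln B(x)=\frac{k^2\gamma^2x(1-x)}{2(k-1)}+O_k(\gamma^3).$$
This yields the two exponents, and $1-\theta^2=4s(1-s)\to k/(2k-2)$. ∎

### A.2 Proof of Theorem 3.1

Until the last paragraph of this section, $W$ denotes the rounded threshold. We first record the properties of the pairwise potentials.

**Lemma A.1.** The functions $\psi_m$ and $\chi$ are positive and nondecreasing, and both satisfy $f(1/x)=f(x)/x$. Moreover,
$$\lambda^m\chi(GW)=a_m,\qquad F_m(W)\le3\lambda^mW^{1-s}.\tag{7}$$
If $h\sim u^y$, $j\ne y$ and $\Delta=\mathbb I(h=j)-\mathbb I(h=y)$, then
$$\mathbb E\,\psi_m(xr^\Delta)\le\psi_{m+1}(x),\qquad\mathbb E\,\chi(xr^\Delta)\le\beta\chi(x).\tag{8}$$

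*Proof.* The first sentence follows from the formulas. At $x=GW$, the second expression in $\chi$ equals $G^sW^{1-s}$, and the other two are at least this large. At $x=W$, we have $\psi_m(W)\le\lambda^mW^{1-s}$ and $\chi(W)\le2W^{s-\theta}=2W^{1-s}$. This proves (7).

For (8), note that $\mathbb E\,r^{z\Delta}=qr^z+pr^{-z}+1-p-q=A(z)$. We have $A(\frac12)=\alpha$ and $A(s)=A(1-s)=\beta$. The mean of a minimum is at most the minimum of the means. ∎

The next lemma is the core of the analysis.

**Lemma A.2.** Let $\zeta$ be a state reachable before step $i$, let $m=N-i$, and let $\zeta_h$ be the state after vote $h$. Then $\sum_j\rho^i_j\le1/N$, and the following hold for all $h$ and $y$.

- (a) $C^i[h,y]\ge C^i[y,y]\ge0$.
- (b) $\sum_{h'}u^y_{h'}C^i[h',y]\le\phi^y_{m+1}(\zeta)$.
- (c) $C^i[h,y]\ge\phi^y_m(\zeta_h)+\sum_{j\ne y}\rho^i_j$.
- (d) $kC^i[h,y]\le R\bar\rho^i$, unless $\zeta$ is an acceptance state.

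*Proof.* The claims are immediate for an acceptance state. Replacing $\mathrm{Confirm}(l,L)$ by $\mathrm{Accept}(l)$ when $a_mL^\sigma\ge1$ increases no potential, so we may ignore this replacement in (c).

*Case 1: $\zeta=\mathrm{Race}(X)$.* Put $\varepsilon_m=a_m/(GW)$. Then $\varepsilon_m\le\lambda^m\le e$, so
$$\sum_j\rho^i_j=\frac{\varepsilon_m}{3N}\le\frac1N.$$
Part (a) holds because $X_y[j,y]\le X_h[j,y]$ for all $j\ne y$. Part (b) follows from (8) and $(1+\frac1N)\beta\lambda^m=\lambda^{m+1}$.

For (c), observe that in a reachable race state no label leads all others by a ratio of $GW$ or more. This holds initially and after a failed confirmation because $G>1$, and it holds after a race step by the transition rule. So some $j\ne y$ has $X[j,y]\ge r/(GW)$. For this $j$, both $X_h[j,y]$ and its clipped value $X'[j,y]$ are at least $1/(GW)$. Lemma A.1 gives $\lambda^m\chi(1/(GW))=\varepsilon_m$, and hence
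$$C^i[h,y]\ge\sum_{j\ne y}F_m(X_h[j,y])+\frac{\varepsilon_m}N,\qquad\phi^y_m(\mathrm{Race}(X'))\ge\varepsilon_m.\tag{9}$$
Clipping from above does not increase $F_m$. Clipping from below increases each of the $k-1$ terms by at most
$$F_m\Big(\frac1{GHW}\Big)\le2\lambda^mG^\theta(GHW)^{-s}=2\varepsilon_mH^{-s}\le\frac{\varepsilon_m}{2kN},$$
where we used $s\ge\frac12$. Clipping thus costs at most $\varepsilon_m/(2N)$ and exploration at most $\varepsilon_m/(3N)$. By (9),
$$C^i[h,y]\ge\phi^y_m(\mathrm{Race}(X'))+\sum_{j\ne y}\rho^i_j.$$
It remains to check that moving from $\mathrm{Race}(X')$ to $\mathrm{Confirm}(l,1)$ increases no potential. If $y\ne l$, then $X'[l,y]\ge GW$, so the race potential is at least $a_m$ by (7). If $y=l$, it is at least $\varepsilon_m$ by (9). These are the two potentials of $\mathrm{Confirm}(l,1)$, which proves (c).

For (d), the entries of $X_h$ are at most $rGHW$, and $H\le r(4kN)^2$. Each summand of $C^i[h,y]$ is therefore at most
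$$3\lambda^mG^\theta(rGHW)^{1-s}=3a_m(rH)^{1-s}\le12kNra_m.$$
Thus $kC^i[h,y]\le12k^3Nra_m=R\bar\rho^i$.

*Case 2: $\zeta=\mathrm{Confirm}(l,L)$.* Reachability gives $L\ge1/G$ and $a_{m+1}L^\sigma<1$. For $h\sim u^y$, direct calculation gives
$$\mathbb E(L_h/L)^\sigma=qr^\sigma+(1-q)\kappa^{-\sigma}=B(\sigma)\qquad(y\ne l),$$
$$\mathbb E(L_h/L)^{\sigma-1}=pr^{\sigma-1}+(1-p)\kappa^{1-\sigma}=B(\sigma)\qquad(y=l).$$
This proves (b). The first identity also gives $\kappa^{-\sigma}\le\beta\le\lambda$, so $N\rho^i_l\le a_{m+1}L^\sigma<1$. Part (a) holds because the potential increases in $L$ when $y\ne l$ and decreases in $L$ when $y=l$.

For (c), if $y\ne l$ then $\frac1Na_mL_h^\sigma\ge\rho^i_l$, and if $y=l$ then $\sum_{j\ne y}\rho^i_j=0$. In both cases,
$$C^i[h,y]\ge\phi^y_m(\mathrm{Confirm}(l,L_h))+\sum_{j\ne y}\rho^i_j.$$
It remains to check a failed confirmation, in which $1/(G\kappa)\le L_h<1/G$. We use $G^{s-\sigma}\ge3k\kappa$ and Lemma A.1. For $y\ne l$,
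$$a_mL_h^\sigma\ge\lambda^mG^{s-\sigma}W^{1-s}/\kappa\ge kF_m(W)\ge\phi^y_m(\mathrm{Race}(X')).$$
For $y=l$,
$$\frac{a_mL_h^{\sigma-1}}{GW}\ge\lambda^mG^{s-\sigma}W^{-s}\ge kF_m(1/W)\ge\phi^l_m(\mathrm{Race}(X')).$$

For (d), we have $L/\kappa\le L_h\le rL$ and $LGW\ge1$. For every $y$, these give
$$C^i[h,y]\le2r\kappa\,a_m(L/\kappa)^\sigma=2r\kappa N\bar\rho^i.$$
Since $G\ge\kappa$, we have $R\ge2kr\kappa N$. ∎

We now prove Theorem 3.1.

*Proof.* By Lemma A.2, the intervals fit in $[0,1)$. The vector (3) is nonnegative, vanishes at $y_t$, and has $\ell_1$ norm at most 1. The intervals with index at most $i$ depend only on the first $i-1$ votes. So the vector sent to $WL^i$ is a function of $\omega_t$, $y_t$ and those votes, and the booster is $0$-admissible.

Fix $i$, and add a subscript $t$ to the objects of round $t$. Put
$$Z_t=C^i_t[h^i_t,y_t],\qquad Y_t=\sum_hu^{y_t}_hC^i_t[h,y_t].$$
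In a race or confirmation step, let $J_t=1/\bar\rho^i_t$ if $WL^i$ is sent (3), and $J_t=0$ otherwise. In an acceptance step, where $Z_t=Y_t$, let $J_t=1$. Given the past, the label and the votes, $J_t$ has mean 1. Both $J_tZ_t$ and $J_tY_t$ lie in $[0,R]$ by Lemma A.2(d). Condition (2) reads
$$\sum_tJ_tZ_t\le\sum_tJ_tY_t+RS.$$

Let $\eta'=\eta/N$. Apply the second bound of (6) to $J_tZ_t/R$ and the first to $J_tY_t/R$, with $x=\Lambda$. Together with the last display, they give
$$(1-e^{-\eta'})\sum_tZ_t\le(e^{\eta'}-1)\sum_tY_t+\eta'RS+2R\Lambda.$$
Since $1-e^{-\eta'}=e^{-\eta'}(e^{\eta'}-1)\ge\eta'e^{-\eta'}$, we obtain
$$\sum_tZ_t\le e^{\eta/N}\Big(\sum_tY_t+\Gamma\Big),\qquad\Gamma=R\Big(S+\frac{2N\Lambda}\eta\Big).\tag{10}$$

Define
$$U_i=\sum_{t=1}^T\Big(\phi^{y_t}_{N-i}(\zeta^i_t)+\sum_{i'\le i}\sum_{j\ne y_t}\rho^{i'}_{t,j}\Big).$$
Parts (b) and (c) of Lemma A.2 turn (10) into $U_i\le e^{\eta/N}(U_{i-1}+\Gamma)$. Hence $U_N\le e^\eta(U_0+N\Gamma)$, where
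$$U_0=(k-1)F_N(1)\,T\le(k-1)\big(\alpha^N+2e\,\beta^NW^{-\theta}\big)T.$$

If the final state has a wrong output, its potential is at least 1. This is clear for an acceptance state. For a race state, some $j\ne y_t$ has $X[j,y_t]\ge1$, and $\psi_0(1)=1$. Any other mistake requires $\omega_t\in I^i_j$ for some $j\ne y_t$. So the conditional mistake probabilities sum to at most $U_N$. By (6), the number of mistakes is at most
$$e^\eta U_N+\frac\Lambda\eta\le e^{2\eta}\Big[U_0+NR\Big(S+\frac{3N\Lambda}\eta\Big)\Big].$$

We used (2) $N$ times and (6) $2N+1$ times, so the failure probability is at most $(N+1)\delta$. Rounding the input $W$ increases it by at most a factor $r$, and $G\le r(3k\kappa)^{1/(s-\sigma)}$. In terms of the input, therefore, $NR\le KN^3W$. ∎

### A.3 Proof of Theorem 3.2

We shift mean cost vectors to vanish at the true label, which does not affect (2). Let $v$ be the distribution with $v_1=q$ and
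$$v_j=\frac{1-q}{k-1}=q+\frac\gamma{k-1}\qquad(j\ne1).$$
Let $\mathcal D$ be a set of vote prefixes of length less than $N$. We define two laws on $[k]^N$.

- Under $P$, the votes are independent with law $u^1$.
- Under $Q$, the next vote has law $v$ if the current prefix is in $\mathcal D$, and law $u^2$ otherwise.

We call $\mathcal D$ *$W$-hidden* if the prefix probabilities satisfy $P(z)\ge WQ(z)$ for all $z\in\mathcal D$. Its *overlap* is $V=\sum_{h\in[k]^N}\min\{P(h),Q(h)\}$.

**Lemma A.3.** Assume the hypotheses of Theorem 3.2, and let $\mathcal D$ be $W$-hidden with overlap $V$. Put $c_1=4e^{1/q}(2+4b)$. There are an adversary and learners satisfying the weak learning condition that, with probability at least $1/2$, force at least
$$n_0=\Big\lfloor\min\Big\{\frac{SW}{16c_1N},\ \frac{VT}{32}\Big\}\Big\rfloor$$
mistakes.

*Proof.* *The adversary.* Obtain $P'$ from $P$ by replacing each conditional vote law $\vartheta$ by $(1-\frac1N)\vartheta+\frac1Ne_1$. Obtain $Q'$ from $Q$ in the same way with $e_2$, keeping the set $\mathcal D$. We have $(1-\frac1N)^N\ge\frac14$, and all entries of $u^2$ and $v$ are at least $q$. Hence, on every prefix,
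$$P'\ge P/4,\qquad Q/4\le Q'\le e^{1/q}Q.\tag{11}$$

All $x_t$ are equal. If $y_t=2$ and the first $i-1$ votes form a prefix in $\mathcal D$, put
$$\xi^i_t=c^i_t\cdot(v-u^2)=\frac\gamma{k-1}\sum_{j\ge3}c^i_{t,j}\in[0,1].$$
Otherwise put $\xi^i_t=0$. Let $\Xi_t=\sum_{t'\le t}\sum_i\xi^i_{t'}$, and call round $t$ *active* if $\Xi_{t-1}\le S/4$.

In an active round, a fair coin selects either $y_t=1$ with votes from $P'$, or $y_t=2$ with votes from $Q'$. In an inactive round, the label and all votes equal 1.

*The weak learning condition holds.* Condition on the past, $\omega_t$, $y_t$ and the first $i-1$ votes. By admissibility, this fixes $c^i_t$. The conditional mean of $c^i_{t,h^i_t}\in[0,1]$ is at most $(1-\frac1N)(c^i_t\cdot u^{y_t}+\xi^i_t)$. Apply (6) with $\eta=1/N$, using $(e^\eta-1)(1-\eta)\le\eta$. With probability at least $1-\delta$,
$$\sum_t\big(c^i_{t,h^i_t}-c^i_t\cdot u^{y_t}\big)\le\sum_t\xi^i_t+N\ln\frac1\delta\le\frac S4+1+\frac S4\le S.$$
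This argument applies to every admissible booster and every horizon.

*Increasing $\Xi$ requires mistakes.* Consider an active round, and fix the past and $\omega_t$. Let $\pi(j\mid h)$ be the probability of predicting $j$ on votes $h$. Fix $j\ge3$ and $h$, and compare the labels 2 and $j$.

By items 1 and 3 of Definition 2.1, $|\hat c^i_j-\hat c^i_2|\le1+2b$ under either label. The mean of $\hat c^i_j-\hat c^i_2$ is $c^i_j(2,h)$ under label 2, and it is at most 0 under label $j$. The two labels produce the same feedback unless the prediction is 2 or $j$. Therefore
$$c^i_j(2,h)\le2(1+2b)\big(\pi(2\mid h)+\pi(j\mid h)\big)\le(2+4b)\big(1-\pi(1\mid h)\big).$$
By item 2, the left side depends only on the prefix $z$ of length $i-1$. We may thus average the right side over continuations of $z$ under $P'$. For $z\in\mathcal D$, the value of $\xi^i_t$ under label 2 satisfies
$$\xi^i_t(z)\le(2+4b)\,\mathbb E_{P'}\big[1-\pi(1\mid h)\ \big|\ z\big].$$
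For these prefixes, (11) and the $W$-hidden property give $Q'(z)\le4e^{1/q}P'(z)/W$. Summing over $z$ and $i$ yields
$$\mathbb E\sum_i\xi^i_t\le\frac{c_1N}W\cdot\frac12\,\mathbb E_{P'}\big[1-\pi(1\mid h)\big].$$
The mistake probability in this round is
$$\tfrac12\,\mathbb E_{P'}[1-\pi(1\mid h)]+\tfrac12\,\mathbb E_{Q'}[1-\pi(2\mid h)]\ge\tfrac12\sum_h\min\{P'(h),Q'(h)\}\ge\frac V8.$$
Now average over $\omega_t$, and let $\mu_t$ be the mistake probability given the past. We have shown that $\mu_t\ge V/8$ in active rounds, and that in every round
$$\mathbb E[\Xi_t-\Xi_{t-1}\mid\text{past}]\le c_1N\mu_t/W.$$

*Conclusion.* We may assume $n_0\ge1$. Let $\tau$ be the round of the $n_0$th mistake, or $T$ if there is none. Then $\mathbb E\sum_{t\le\tau}\mu_t\le n_0$, and so $\mathbb E\,\Xi_\tau\le c_1Nn_0/W$.

Suppose fewer than $n_0$ mistakes occur, so that $\tau=T$. Then either $\Xi_\tau>S/4$, or all rounds are active and $\sum_{t\le\tau}\mu_t\ge VT/8$. By Markov's inequality, this has probability at most
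$$\frac{4c_1Nn_0}{SW}+\frac{8n_0}{VT}\le\frac12.\qquad∎$$

We next construct hidden sets with large overlap. We use the local limit theorem (Petrov, 1975, Chapter VII). It states that if $\Sigma_n$ is a sum of $n$ i.i.d. integer variables with span 1, mean $\bar d$ and variance $\varsigma^2\in(0,\infty)$, then
$$\sup_{d\in\mathbb Z}\Big|\varsigma\sqrt{2\pi n}\;\mathbb P(\Sigma_n=d)-e^{-(d-n\bar d)^2/(2n\varsigma^2)}\Big|\to0.$$
For a fixed step law, every attainable $d$ with $|d-n\bar d|\le1$ consequently has probability at least $c/\sqrt{n+1}$. Below, $c>0$ denotes constants depending only on $k$ and $\gamma$.

**Lemma A.4.** The empty set has overlap at least $cN^{-1/2}\alpha^N$. For every $W=r^w$ with integer $w\ge0$, some $W$-hidden set has overlap at least $cN^{-5/2}\beta^NW^{-\theta}$.

*Proof.* Among $n$ independent votes from $u^2$, let the *lead* $D_n$ be the number of 1s minus the number of 2s. The likelihood ratio of $u^1$ to $u^2$ on these votes is $r^{D_n}$. Let $\mathbb P_x$ be the law obtained by multiplying the probability of each step $\Delta\in\{-1,0,1\}$ by $r^{x\Delta}/A(x)$. Then
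$$\mathbb P(D_n=d)=A(x)^nr^{-xd}\,\mathbb P_x(D_n=d),\tag{12}$$
and the mean step under $\mathbb P_x$ is $(\ln A)'(x)/\ln r$.

If $\mathcal D$ is empty, then $P=Q$ on sequences with lead 0. The mean step under $\mathbb P_{1/2}$ is 0, so (12) gives the first claim.

Let $\bar d\in(0,1)$ be the mean step under $\mathbb P_s$, and set $n=\lceil w/\bar d\rceil$. Suppose first that $2n>N$, so that $\bar dN/2<w+1$. Convexity of $\ln A$ gives $\ln(\beta/\alpha)\le(s-\frac12)\bar d\ln r$. Hence $(\beta/\alpha)^N\le(rW)^\theta$, and the empty set suffices.

Otherwise put $m=N-2n\ge0$. Define $\mathcal D$ by induction on the length: a prefix $z$ belongs to $\mathcal D$ if $n\le|z|<n+m$ and $P(z)\ge WQ(z)$. This is well defined because $Q(z)$ depends only on shorter members of $\mathcal D$. The set is $W$-hidden by construction.

A vote $j$ drawn from $v$ multiplies $P/Q$ by $u^1_j/v_j$. This factor is $r$ if $j=1$, and $1/\kappa$ otherwise. Consider the sequences with the following three properties.

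1. The first $n$ votes have lead $w$.
2. Among the next $m$ votes, every partial product of the factors $r$ and $1/\kappa$ is at least 1.
3. The last $n$ votes have lead $-w$.

On such a sequence, $P/Q$ equals $W$ after the first block. By induction, every prefix preceding a middle vote lies in $\mathcal D$, and the ratio stays at least $W$ through the middle block. At the end, it is at least 1. So $V$ is at least the $Q$-probability of these sequences. This is the product of the probabilities of the three properties under independent votes from $u^2$, $v$ and $u^2$, respectively.

We have $w\le n$ and $|w-n\bar d|\le1$. By (12), the first probability is at least $cN^{-1/2}\beta^nW^{-s}$. Exchanging labels 1 and 2 shows that the third probability is $W$ times the first. Their product is at least $cN^{-1}\beta^{2n}W^{-\theta}$.

For the second property, we may assume $m\ge1$. Under $v$, a vote equals 1 with probability $q$. Multiply the probability of each vote by its factor to the power $\sigma$, and divide by $\beta$. This changes $q$ to $\varpi=qr^\sigma/\beta\in(0,1)$. The equation $B'(\sigma)=0$ says that
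$$\varpi\ln r=(1-\varpi)\ln\kappa.$$
So a block with exactly $\lceil\varpi m\rceil$ votes for label 1 has total product in $[1,r\kappa)$. By the local limit theorem, such blocks have probability at least $cN^{-1/2}\beta^m(r\kappa)^{-\sigma}$ under $v$.

Every such block has a cyclic shift satisfying property 2: start just after a position where the partial product is smallest. Cyclic shifts preserve probability, so property 2 has probability at least $cN^{-3/2}\beta^m$. Multiplying the estimates proves the lemma. ∎

We now prove Theorem 3.2.

*Proof.* Put $S_b=S/(1+b)$. It suffices to force $cN^{-5/2}$ times each term of $M(N,T,S_b)$ with a separate adversary, and then to use the best of the three.

For the last term, draw the first $\lfloor S\rfloor$ labels uniformly, with $x_t$ constant and all votes equal to 1. Afterwards, let every learner vote correctly. Condition (2) holds surely. The expected number of correct predictions in the first phase is at most $\lfloor S\rfloor/3$. By Markov's inequality, at least $\lfloor S\rfloor/3\ge1$ mistakes occur with probability at least $1/2$. This also lets us drop the floor in Lemma A.3, at the price of a factor 2.

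For the first term, apply Lemma A.3 to the empty set, which is $W$-hidden for every $W$. By Lemma A.4, this forces $cN^{-1/2}\alpha^NT$ mistakes.

The middle term is at most $S_b$ if $\beta^NT<S_b$. Otherwise, let $W$ be the largest power of $r$ not exceeding $(\beta^NT/S_b)^{1/(1+\theta)}$. Lemmas A.3 and A.4 force at least
$$c\min\Big\{\frac{S_bW}N,\ \frac{\beta^NT}{N^{5/2}W^\theta}\Big\}\ge\frac cr\,N^{-5/2}\,S_b^{\frac\theta{1+\theta}}(\beta^NT)^{\frac1{1+\theta}}$$
mistakes with probability at least $1/2$. ∎
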